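\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\polylog}{polylog}

\title{Near-Linear-Time Weighted $k$-means\\ Is Equivalent to Two Nearest-Neighbor Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is open whether $k$-means on $n$ points in $\mathbb{R}^d$ has a constant-factor approximation in $\Ot(nd)$ time for every $k$. We identify exactly what such an algorithm needs. Our points have integer coordinates and weights, $\Ot$ also hides logarithms of their magnitudes, and all algorithms are randomized.

A constant-factor \emph{clustering} of weighted points can be found in near-linear time if and only if two nearest-neighbor problems have near-linear constant-factor algorithms. One assigns points to given centers. The other finds, among some marked points, the $t$ that have the closest neighbors, together with those neighbors. Estimating the optimal \emph{cost} is equivalent in the same sense to estimating one number, the length of the closest pair that has a marked endpoint.

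Unconditionally, for each fixed $\epsilon>0$, $\Ot(nd)$ time suffices to compute for every $k$ a value between $\OPT_{k+\lceil n^\epsilon\rceil}$ and $O_\epsilon(\OPT_k)$. This approximates the optimal cost within a constant factor for all but $\Ot(n^\epsilon)$ values of $k$.
\end{abstract}

\section{Introduction}

The $k$-means problem asks for a partition of $n$ points in $\mathbb{R}^d$ into $k$ clusters with the least total squared distance to the cluster means. Reading the input takes $nd$ time, and a long line of work tries to get a good solution at that price.

The $k$-means++ algorithm \cite{av07} gives an $O(\log k)$-approximation in $O(ndk)$ time, and local search improves the ratio to a constant \cite{ls19}. Liang, Sarkhel, Song, Yin, Yin and Zhuo \cite{lss22} run this local search on a sketch and obtain $\Ot(nd+nk^2)$ time, which is near-linear for $k=O(\sqrt d)$. They leave a lower bound as an open problem. Later algorithms reach a ratio $O(c)$ in $\Ot(dn^{1+1/c})$ time for every constant $c$, and a constant ratio in near-linear time for $k\le n^{1-\epsilon}$ \cite{ds24,jjll25}. A constant ratio in near-linear time for all $k$ remains open.

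Nearest-neighbor search is the usual benchmark for this question \cite{jjll25}, and it is folklore that the case $k=n-1$ is the closest pair problem. However, the fast algorithms use locality-sensitive hashing or sparse spanners, and a nearest-neighbor algorithm need not supply either. So it has been unclear whether progress on nearest neighbors would be enough, or whether choosing exactly $k$ centers is a further obstacle.

In this paper, we show that there is no further obstacle. We give reductions in both directions that lose only polylogarithmic factors in time.

\subsection{Our Results}

We use three problems, which are defined formally in Section~\ref{sec:def}.
\begin{itemize}
\item \textsc{Assign}: assign weighted points to given centers at approximately the least total cost.
\item \textsc{Pairs}: some points are marked; find $t$ of them whose nearest-neighbor distances are approximately the smallest, and a neighbor for each.
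\item \textsc{Dist}: estimate the smallest nearest-neighbor distance of a marked point.
\end{itemize}
Unlike $k$-means, each of them can be solved exactly by listing all distances.

\begin{theorem}[Informal version of Theorem~\ref{thm:cluster}]\label{thm:i1}
Weighted $k$-means, with the partition as output and $k$ arbitrary, has a constant-factor approximation in $\Ot(nd)$ time if and only if both \textsc{Assign} and \textsc{Pairs} do.
\end{theorem}

In particular, a near-linear constant-factor algorithm for batch nearest-neighbor search, of any design, would give one for $k$-means.

\begin{theorem}[Informal version of Theorem~\ref{thm:cost}]\label{thm:i2}
The optimal weighted $k$-means cost, for arbitrary $k$, can be estimated within a factor $O(c^2)$ in $\Ot(nd)$ time if and only if \textsc{Dist} can be solved within a factor $O(c)$ in $\Ot(nd)$ time.
\end{theorem}

If a few extra centers are tolerated, then our instances of \textsc{Dist} have few marked points, and hashing solves them.

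\begin{theorem}[Informal version of Theorem~\ref{thm:curve}]\label{thm:i3}
For every fixed $\epsilon>0$, one can compute in total time $\Ot(nd)$ numbers $V_1,\dots,V_{n-1}$ with $\OPT_{k+\lceil n^\epsilon\rceil}\le V_k\le O_\epsilon(1)\cdot\OPT_k$.
\end{theorem}

On any input, $V_k$ is therefore within a constant factor of $\OPT_k$ for all but $\Ot(n^\epsilon)$ values of $k$. Lowering $n^\epsilon$ to a polylogarithm is as hard as removing it, since that would already solve \textsc{Dist} (Theorem~\ref{thm:cost}).

We do not decide whether the three problems have near-linear constant-factor algorithms. Theorem~\ref{thm:i3} returns costs and does not return clusterings. Our algorithms also apply to unweighted inputs, but the ``only if'' directions of Theorems~\ref{thm:i1} and~\ref{thm:i2} use weights.

The main difficulty is that the number of centers must be exact. At a price of $f$ per center, $kf$ can be far larger than $\OPT_k$, so an error on even a small fraction of the clusters is too costly. Both reductions use the following dichotomy. If many clusters can be merged cheaply, then there are centers to spare. If not, then only $\Ot(\OPT_k/f)$ clusters are in doubt, and an error on a $1/\polylog$ fraction of those is harmless.

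\section{Related Work}

\paragraph{Fast clustering}
Dupr\'e la Tour and Saulpic \cite{ds24} implement the greedy method of Mettu and Plaxton \cite{mp03} by hashing. Jiang, Jin, Lou and Lu \cite{jjll25} improve their trade-off by local search on a spanner. The near-linear bound for $k\le n^{1-\epsilon}$ also uses fast coresets \cite{dss24}. Czumaj et al.\ \cite{cjjlw26} use Lagrangian relaxation for massively parallel clustering. We know of no earlier equivalence between $k$-means and nearest-neighbor problems at near-linear time.

\paragraph{Estimating costs}
B\u{a}doiu, Czumaj, Indyk and Sohler \cite{bcis05} estimate the uniform facility location cost in any metric with $\Ot(n)$ queries by summing the radii of \cite{mp03}. They also show that the metric $k$-median cost can need quadratically many queries. A constant-factor estimate for facility location determines $k$ only up to a constant factor. We prove that the sum of the radii is Lagrangian-multiplier preserving (Lemma~\ref{lem:radii}); see \cite{ars03} for a related analysis of the Mettu--Plaxton algorithm. Bakshi et al.\ \cite{bijsw23} estimate the cost of \emph{given} centers by importance sampling from a crude assignment, and we use that idea as well.

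\paragraph{Tools}
Lemmas~\ref{lem:round} and~\ref{lem:jv} adapt Jain and Vazirani \cite{jv01}. Lemma~\ref{lem:hash} is a standard use of the hash family of \cite{diim04}. The scores of Section~\ref{sec:scores} are a non-adaptive form of Meyerson's rule \cite{mey01}, and we analyze them by counting records as in \cite{coh97}.

\paragraph{Roadmap}
Section~\ref{sec:prelim} fixes notation and collects basic lemmas. Section~\ref{sec:ds} builds three data structures. Section~\ref{sec:main} states the formal results. Section~\ref{sec:time} gives the two algorithms and their running times, and Section~\ref{sec:concl} concludes. The appendix proves correctness and the converse reductions.

\section{Preliminary}\label{sec:prelim}

Section~\ref{sec:not} sets up notation, Section~\ref{sec:def} defines the problems, and Section~\ref{sec:lem} gives four lemmas.

\subsection{Notation}\label{sec:not}

The input is a set $P$ of $n\ge2$ distinct points of $\{-\Delta,\dots,\Delta\}^d$ with weights $w_x\in\{1,\dots,\Delta\}$. Let $N=nd\Delta$. The notation $\Ot$ hides factors $\polylog N$, and \emph{near-linear} means $\Ot(nd)$. \emph{With high probability} means with probability $1-N^{-C}$ for any desired constant $C$. Approximation factors $\alpha,\beta,c\ge1$ are at most $\polylog N$. We use a real RAM that can take floors and draw uniform, Gaussian and exponential variables. A \emph{dyadic} number is $2^i$ with $i\in\mathbb Z$.

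We write $|xy|=\|x-y\|_2$, $B(x,r)=\{y\in P:|xy|\le r\}$, $w(Q)=\sum_{x\in Q}w_x$ and $z_+=\max(z,0)$. For $x\in Y$, let $\nu_Y(x)=\min_{y\in Y\setminus\{x\}}|xy|$, which is $\infty$ if $Y=\{x\}$.

\subsection{Related Definitions}\label{sec:def}

\begin{definition}[Cost]
Let $\cost(Q,C)=\sum_{x\in Q}w_x\min_{v\in C}|xv|^2$. Let $\cost(Q)=\cost(Q,\{\mu(Q)\})$, where $\mu(Q)$ is the weighted mean. The cost of a partition is the sum of $\cost(Q)$ over its parts. $\OPT_k$ is the least cost of a partition of $P$ into at most $k$ parts. A \emph{solution} $\sigma$ is a list of $|\sigma|$ centers together with a map from $P$ to these centers, and $\cost(\sigma)=\sum_xw_x|x\,\sigma(x)|^2$.
\end{definition}

The partition induced by $\sigma$ costs at most $\cost(\sigma)$. We assume $1\le k<n$, so that $1/2\le\OPT_k\le4N^3$. For $j\ge n$ we have $\OPT_j=0$.

\begin{definition}[Nearest-neighbor problems]
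\leavevmode
\begin{itemize}
\item $\beta$-\textsc{Assign}: given weighted $P$ and nonempty $C\subseteq P$, return $\sigma:P\to C$ with $\cost(\sigma)\le\beta\cost(P,C)$.
\item $c$-\textsc{Pairs}: given $P$, a marked set $A\subseteq P$ and $1\le t\le|A|$, let $r$ be the $t$-th smallest value of $\nu_P$ on $A$. Return $t$ distinct points $x\in A$, each with a point $y\in P\setminus\{x\}$ such that $|xy|\le cr$.
\item $c$-\textsc{Dist}: given $P$ and nonempty $A\subseteq P$, return a number in $[\nu,c\nu]$, where $\nu=\min_{x\in A}\nu_P(x)$.
\end{itemize}
\end{definition}

A success probability of $2/3$ can be amplified for all these problems and for $k$-means, by keeping the best answer or the median estimate. We therefore assume that all oracle answers are valid. Beyond that they may be adversarial.

Batch $c$-approximate nearest-neighbor search solves $c^2$-\textsc{Assign}. It also solves $c$-\textsc{Pairs} and $c$-\textsc{Dist}: split $P$ by each bit of the point index in turn, and search each side against the other.

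\subsection{Useful Lemmas}\label{sec:lem}

\begin{lemma}[Folklore]\label{lem:mean}
For all $Q$ and $v$, $\cost(Q,\{v\})=\cost(Q)+w(Q)|v\,\mu(Q)|^2$. Hence $\sum_{x,y\in Q}w_xw_y|xy|^2=2w(Q)\cost(Q)$.
\end{lemma}

\begin{lemma}\label{lem:third}
If every $x\in M$ points to one element other than itself, then some $M'\subseteq M$ with $|M'|\ge|M|/3$ points entirely outside $M'$.
\end{lemma}
\begin{proof}
A loopless graph of out-degree at most one is $3$-colorable.
\end{proof}

The next lemma interpolates between two solutions without any nearest-neighbor query.

\begin{lemma}\label{lem:round}
Let $\sigma_1,\sigma_2$ have $k_1\le k<k_2$ centers and costs $\Phi_1,\Phi_2$. Let $a=(k_2-k)/(k_2-k_1)$. In near-linear time we can find a solution with $k$ centers and cost at most $8a\Phi_1+3\Phi_2$. Moreover, $\OPT_k\le8(a\Phi_1+(1-a)\Phi_2)$.
\end{lemma}
\begin{proof}
For each used center $v$ of $\sigma_1$, let its partner $p(v)$ be the closest to $v$ among the centers $\sigma_2(x)$ with $\sigma_1(x)=v$. Writing $d_i=|x\,\sigma_i(x)|$, we have $|x\,p(\sigma_1(x))|^2\le(2d_1+d_2)^2\le8d_1^2+2d_2^2$.

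At least $k_2-k_1$ centers of $\sigma_2$ are not partners. Such a center can be closed by sending each of its points $x$ to $p(\sigma_1(x))$. Closing the $k_2-k$ cheapest adds at most $a(8\Phi_1+2\Phi_2)$ to $\Phi_2$. For the last claim, use this solution if $a\le1/2$ and use $\sigma_1$ otherwise.
\end{proof}

\begin{lemma}\label{lem:jv}
Let $G$ be a directed graph on a weighted point set, with a loop at every point and $e$ edges in total. Let $\lambda>0$. In $\Ot(ed)$ time we can find a solution $\sigma$ such that
\[
\cost(\sigma)+9\lambda|\sigma|\le9(\cost(\sigma^*)+\lambda|\sigma^*|)
\]
for every solution $\sigma^*$ that sends each point along an edge of $G$.
\end{lemma}
\begin{proof}
Raise a variable $\xi_x$ for every point, all at unit speed from $0$. Along an edge $(x,v)$, the point $x$ pays $w_x(\xi_x-|xv|^2)_+$ to $v$. The point $v$ becomes \emph{tight} at the time $\tau_v$ when it is paid $\lambda$ in total. Freeze $\xi_x$ once $\xi_x\ge|xv|^2$ for a tight out-neighbor $v$, called its witness. A priority queue runs this process in $\Ot(e)$ time \cite{jv01}. No point is paid more than $\lambda$, so $\sum_xw_x\xi_x\le\cost(\sigma^*)+\lambda|\sigma^*|$.

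Open a maximal set of tight points in which no two receive a positive payment from the same point. If $x$ pays an open $v$, assign it there. Then $w_x\xi_x$ is its cost plus its payment.

Otherwise let $v$ be the witness of $x$, so $\xi_x\ge\max(\tau_v,|xv|^2)$. Either $v$ is open, or some $y$ pays both $v$ and an open $v'$. In the second case $|yv|^2,|yv'|^2<\xi_y\le\tau_v\le\xi_x$. So $x$ can be assigned at squared distance at most $9\xi_x$. Summing gives $\cost(\sigma)+9\lambda|\sigma|\le9\sum_xw_x\xi_x$.
\end{proof}

\section{Data Structure}\label{sec:ds}

Section~\ref{sec:hash} gives a hash table for approximate neighbors. Section~\ref{sec:scores} uses it to rank the points. Section~\ref{sec:lists} builds neighbor lists from \textsc{Pairs}.

\subsection{Hash Table}\label{sec:hash}

\begin{lemma}\label{lem:hash}
Let $X,Y\subseteq P$ be nonempty and $c\ge80$. With high probability we can find a $c$-approximate nearest point of $Y$ for every $x\in X$, in time $\Ot((|X|+|Y|)d+|Y|\,n^{O((\log c)/c)})$. For some $c_0=O(\log n)$ and $c=c_0$, the time is $\Ot((|X|+|Y|)d)$.
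\end{lemma}
\begin{proof}
Points of $X\cap Y$ answer themselves. Fix a dyadic $r$ and put $\ell=cr/8$. To hash a point $x$ to one bit, compute its bucket $\lfloor(\langle g,x\rangle+b)/\ell\rfloor$, with $g$ standard Gaussian and $b$ uniform in $[0,\ell]$, and give each bucket a random bit. Points within distance $r$ get different bits with probability at most $8/c$. Points further than $4\ell=cr/2$ apart share a bucket with probability at most $1/5$, so their bits differ with probability at least $2/5$.

Use $m=\lceil13\ln(4n)\rceil$ independent bits. For every string within Hamming distance $16m/c$ of the hash of some $y\in Y$, store one such $y$. Each $y$ writes $n^{O((\log c)/c)}$ strings, and only one if $c>16m$. Each $x$ looks up its own hash.

Suppose the distance from $x$ to $Y$ lies in $(r/2,r]$. By Markov's inequality, the lookup finds a point with probability at least $1/2$. By Hoeffding's inequality, some point further than $cr/2$ comes within Hamming distance $m/5$ with probability at most $ne^{-2m/25}\le1/4$. So $x$ is answered correctly with probability at least $1/4$. Repeat $O(\log N)$ times for each of the $O(\log N)$ radii, and keep the closest point found.
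\end{proof}

\subsection{Scores}\label{sec:scores}

Give each point an independent exponential arrival time $t_x$ of rate $w_x$. Let $D_x$ be the distance from $x$ to a $c_0$-approximate nearest earlier point, with $D_x=\infty$ for the first point. To compute these values, search the later half of the points against the earlier half by Lemma~\ref{lem:hash}, and recurse on both halves. This takes near-linear time. The \emph{score} of $x$ is $D_x^2/t_x$. Define
\[
Y(F)=\{x\in P: D_x^2/t_x>F\}.
\]
For the analysis, fix an optimal partition into $k$ nonempty clusters. The earliest point of a cluster is its \emph{head}.

\begin{lemma}\label{lem:scores}
There is an explicit $\kappa=\polylog N$ such that, with probability at least $1/2$, the following hold for all dyadic $F$.
\begin{enumerate}
\item[(a)] $Y(F)$ contains at most $\kappa\OPT_k/F$ points that are not heads.
\item[(b)] If $C\supseteq Y(F)$ omits $j$ heads, then $\cost(P,C)\le20\OPT_k+\kappa Fj$.
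\end{enumerate}
\end{lemma}
\begin{proof}
Let $Z$ be the cost of sending every point to the head of its cluster. Heads are distributed by weight, so $\mathbb E Z=2\OPT_k$ by Lemma~\ref{lem:mean}. Thus $Z\le10\OPT_k$ with probability at least $4/5$.

(a) Condition on the heads and their times. A non-head $x$ with head $z$ has $t_x=t_z+e_x$, where the $e_x$ are independent exponentials of rate $w_x$. If $x\in Y(F)$, then $e_x<c_0^2|xz|^2/F$. So the count is bounded by a sum of independent indicators of total mean at most $\mu_F=c_0^2Z/F$.

This sum exceeds $20\mu_F$ with probability at most $\min(\mu_F,1/(361\mu_F))$, by the inequalities of Markov and Chebyshev. Summing over dyadic $F$, split at $\mu_F=1/20$, gives at most $1/10+1/9$.

(b) List $P$ by distance from a fixed point, and call a point a \emph{record} if it arrives before all points that precede it in the list. The $i$-th point is a record with probability $w_i/(w_1+\dots+w_i)$. These events are independent, because the minimum of independent exponentials is independent of their relative order. The probabilities sum to at most $1+\ln N$. So with high probability all $n$ lists have $O(\log N)$ records. Also with high probability, the head $z$ of each cluster $Q$ has $t_z=O(\log N)/w(Q)$.

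Let $h=\sqrt{Ft_z}$, and let $y_i$ be the earliest point of $B(z,ih)$ for $i\ge0$. Each $y_i$ is a record in the list of $z$. If $y_i\notin Y(F)$, then an earlier point lies within $\sqrt{Ft_{y_i}}\le h$ of $y_i$, so $y_{i+1}$ is a new record. Hence $Y(F)$ has a point within $O(h\log N)$ of $z$, and
\[
\cost(Q,Y(F))\le2\cost(Q,\{z\})+O(F\log^3N).
\]
Use this bound for the $j$ clusters with omitted heads, and use the heads for the others.
\end{proof}

\begin{lemma}[Crude solution]\label{lem:crude}
There is an explicit $\Pi=\polylog N$ such that, in near-linear time and with high probability, we can find a solution of cost at most $\Pi\OPT_k$. It has exactly $k$ centers, all in $P$ and each assigned to itself.
\end{lemma}
\begin{proof}
Let $C$ consist of the $k$ points of highest score. If $F$ is the least dyadic number with $|Y(F)|\le k$, then $Y(F)\subseteq C\subseteq Y(F/2)$. The set $C$ omits as many heads as it contains non-heads. On the event of Lemma~\ref{lem:scores} this number is at most $2\kappa\OPT_k/F$, so $\cost(P,C)\le(20+2\kappa^2)\OPT_k$. Assign the points by Lemma~\ref{lem:hash}, and keep the best of $O(\log N)$ runs.
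\end{proof}

\subsection{Neighbor Lists}\label{sec:lists}

The procedure $\textsc{Lists}(Y,A,r,L)$ takes $A\subseteq Y\subseteq P$, a radius $r$ and an integer $L\ge1$. It starts with an empty list $\Gamma(x)$ for each $x\in A$, and runs $\Theta(L^6\log N)$ rounds of the following steps.
\begin{enumerate}
\item Put each point of $Y$ in $Y'$ independently with probability $q=1/(2L)$.
\item Mark each $x\in A\cap Y'$ with $|\Gamma(x)|<L$ and $\Gamma(x)\cap Y'=\emptyset$.
\item If $|Y'|\ge2$, call $c$-\textsc{Pairs} on $Y'$ for $t=1,2,4,\dots$ up to the number of marked points. For each $x$ returned with a neighbor within distance $cr$, add one such neighbor to $\Gamma(x)$.
\end{enumerate}

\begin{lemma}\label{lem:lists}
Fix in advance a partial map $\pi:A\to Y$ with $0<|x\,\pi(x)|\le r$. Call a point $x$ in its domain \emph{missed} if $\pi(x)\notin\Gamma(x)$ and $|\Gamma(x)|<L$. With high probability, the final number of missed points is at most $1/L$ times the number of nonempty lists.
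\end{lemma}
\begin{proof}
Suppose $b$ points are missed at the start of a round. Each of them is marked and has $\pi(x)\in Y'$ with probability at least $q^2(1-q)^{L-1}\ge q^2/2$. So with probability at least $q^2/4$, this happens for at least $bq^2/4$ of them. Call such a round good. In a good round, one of the values of $t$ gives at least $bq^2/8$ points a neighbor within $cr$. These neighbors are new, by the marking rule.

With high probability there are at least $32L^4$ good rounds. The number of missed points never increases. So if $b$ remain at the end, the lists hold at least $32L^4\cdot bq^2/8=bL^2$ entries. Each list holds at most $L$.
\end{proof}

\section{Main Result}\label{sec:main}

A problem \emph{reduces} to others if it can be solved with high probability in near-linear time plus $\polylog N$ calls to them. Each call has dimension $d$ and numbers of magnitude $N^{O(1)}$. It has at most $n$ points unless we say otherwise. Such reductions preserve near-linear time.

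\begin{theorem}[Formal version of Theorem~\ref{thm:i1}]\label{thm:cluster}
For weighted inputs and arbitrary $k$, finding a partition into at most $k$ parts of cost $O(c^2\beta)\OPT_k$ reduces to $c$-\textsc{Pairs} and $\beta$-\textsc{Assign}. Conversely, $2\sqrt\alpha$-\textsc{Pairs} and $2\alpha$-\textsc{Assign} reduce to finding such a partition of cost at most $\alpha\OPT_k$.
\end{theorem}
\begin{proof}
Combine Lemma~\ref{lem:time1} (running time), Lemma~\ref{lem:correct1} (correctness) and Lemma~\ref{lem:conv1} (converse).
\end{proof}

For an integer $0\le s\le N$, an \emph{$(\alpha,s)$-estimate} is a number $V$ with $\OPT_{k+s}\le V\le\alpha\OPT_k$.

\begin{theorem}[Formal version of Theorem~\ref{thm:i2}]\label{thm:cost}
For weighted inputs and arbitrary $k$, computing an $(O(c^2),s)$-estimate reduces to $c$-\textsc{Dist}. Each call has $k$ points, of which $O(k/(s+1)+\log N)$ are marked. Conversely, $2\sqrt\alpha$-\textsc{Dist} is solved by one $(\alpha,s)$-estimate on $(2s+1)n$ weighted points. Both statements include $s=0$.
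\end{theorem}
\begin{proof}
Combine Lemma~\ref{lem:time2} (running time), Lemma~\ref{lem:correct2} (correctness) and Lemma~\ref{lem:conv2} (converse).
\end{proof}

\begin{theorem}[Formal version of Theorem~\ref{thm:i3}]\label{thm:curve}
Fix $\epsilon\in(0,1)$ and let $s=\lceil n^\epsilon\rceil$. In $\Ot(nd)$ time and with high probability, we can compute numbers $V_k$ such that
\[
\OPT_{k+s}\le V_k\le O(\epsilon^{-2}\log^2(2/\epsilon))\OPT_k\qquad\text{for all }1\le k<n .
\]
In that event, $V_k\ge\OPT_k/2$ for all but $O(n^\epsilon\log N)$ values of $k$.
\end{theorem}
\begin{proof}
First fix $k$. Answer each call of Theorem~\ref{thm:cost} by Lemma~\ref{lem:hash}, with the marked points in the table. Splitting by index bits keeps a point from finding itself. There are $\Ot(n^{1-\epsilon})$ marked points, so some $c=O(\epsilon^{-1}\log(2/\epsilon))$ gives near-linear time. We get an $(\alpha,s)$-estimate $V(k)$ with $\alpha=O(c^2)$.

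Put $V(0)=\infty$ and $V(n)=0$. For each dyadic $v\in[1/2,8\alpha N^3]$, binary search finds $k_v$ with $V(k_v)\le v<V(k_v-1)$. Let $V_k$ be the least $v$ with $k_v\le k$. It exists, since $k_v=1$ for the largest $v$.

For $v=V_k$ we have $\OPT_{k+s}\le\OPT_{k_v+s}\le v$. If $v=1/2$, then $v\le\OPT_k$. Otherwise $k\le k_{v/2}-1$, so $\alpha\OPT_k\ge V(k_{v/2}-1)>v/2$.

Finally, the inequality $\OPT_{k+s}<\OPT_k/2$ can hold only $O(\log N)$ times in each residue class modulo $s$.
\end{proof}

\section{Algorithms and Running Time}\label{sec:time}

Section~\ref{sec:alg1} describes \textsc{Cluster}, which finds a partition. Section~\ref{sec:alg2} describes \textsc{Estimate}, which estimates the cost.

\subsection{Running Time of \textsc{Cluster}}\label{sec:alg1}

Put $K=4\beta\kappa^4$ and $L=\lceil K\log_2N\rceil$. For a price $\lambda$, let
\[
\Psi_\lambda(\sigma)=\cost(\sigma)+18\lambda(|\sigma|-k).
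\]
\textsc{Cluster} computes the scores once. For a given $\lambda$, it builds a solution $\sigma_\lambda$ as follows.
\begin{enumerate}
\item Let $F_1$ be the largest dyadic number at most $\lambda/(\beta\kappa)$. Let $F_2$ be the largest at most $F_1/\kappa^2$.
\item The first candidate is the answer of \textsc{Assign} for the centers $Y(F_1)$.
\item Let $Y=Y(F_2)$. Get $\tau:P\to Y$ from \textsc{Assign}, and reset $\tau(y)=y$ on $Y$. Give $y\in Y$ the new weight $w'_y=w(\tau^{-1}(y))$.
\item For each dyadic $r\in[1,4N]$, run $\textsc{Lists}(Y,A_r,r,L)$ with $A_r=\{y\in Y:w'_yc^2r^2\le\lambda/2\}$. Let $G$ join each $y$ to itself and to the members of its lists.
\item Apply Lemma~\ref{lem:jv} to $G$ with weights $w'$, obtaining $\sigma'$. The second candidate is $\sigma'\circ\tau$.
\item Let $\sigma_\lambda$ be the candidate with the smaller $\Psi_\lambda$.
\end{enumerate}
Start from the largest dyadic $\lambda\le1/n$, and double $\lambda$ until $|\sigma_\lambda|\le k$. Give up after $O(\log N)$ doublings. If the first price succeeds, return $\sigma_\lambda$. Otherwise apply Lemma~\ref{lem:round} to $\sigma_\lambda$ and $\sigma_{\lambda/2}$. Output the best of $O(\log N)$ independent runs.

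\begin{lemma}\label{lem:time1}
\textsc{Cluster} takes near-linear time plus $\polylog N$ oracle calls.
\end{lemma}
\begin{proof}
There are $O(\log N)$ runs, prices and radii each, and $L=\polylog N$. Every graph has $O(nL\log N)$ edges.
\end{proof}

\subsection{Running Time of \textsc{Estimate}}\label{sec:alg2}

For a price $f>0$, define the squared Mettu--Plaxton radius $\rho_x$ and the function $\Lambda$ by
\begin{equation}\label{eq:rho}
\sum_{y\in P}w_y(\rho_x-|xy|^2)_+=f,\qquad \Lambda(f)=\sum_{x\in P}w_x\rho_x-kf .
\end{equation}
Appendix~\ref{app:cost} shows that $\max_f\Lambda(f)=\Theta(\OPT_k)$. The two terms of $\Lambda$ can almost cancel, so we subtract a crude solution before sampling.

Take the solution of Lemma~\ref{lem:crude}, with centers $C$ and cost $U$. Let $P_a$ be the part assigned to $a\in C$, with weight $m_a$ and cost $U_a=\cost(P_a,\{a\})$. For $x\in P_a$ define
\[
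u_x=2|xa|^2+\frac{2U_a}{m_a},\qquad \delta_x=\frac f{m_a}+u_x-\rho_x,\qquad \delta'_x=\min(\delta_x,2u_x),\qquad \delta''_x=\delta_x-\delta'_x .
\]
Since $\sum_xw_xu_x=4U$ and there are exactly $k$ parts,
\begin{equation}\label{eq:cv}
\Lambda(f)=4U-\sum_xw_x\delta_x .
\end{equation}
Let $r_a=3\sqrt{f/m_a}$, $E_a=B(a,r_a)\setminus P_a$ and $h_a=\sum_{y\in E_a}w_yu_y$. Call $a$ \emph{isolated} if $\nu_C(a)>2r_a$. A \emph{trial} adds up the following terms, using independent randomness for each.
\begin{enumerate}
\item Draw $y$ with probability $w_yu_y/(4U)$. Add $4U\delta'_y/u_y$.
\item Draw another $y$ in the same way, and let $a$ be a nearest center of $y$. If $a$ is isolated and $y\in E_a$, draw $x\in P_a$ by weight and add $4Um_a\delta''_x/h_a$.
\item Sample each center with probability $f/U$. For each sampled $a$ that is not isolated, draw $x\in P_a$ by weight and add $Um_a\delta''_x/f$.
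\end{enumerate}

Only step 3 needs the oracle. Group the sampled centers by $i=\lfloor\log_2m_a\rfloor$. Call \textsc{Dist} on $C$ with one group marked. If the answer is at most $6c\sqrt{f/2^i}$, split the group in half and recurse, testing single centers by a direct scan. Otherwise drop the group. This finds every sampled center that is not isolated. If a trial needs more than $C_1\log^2N$ calls, for a large constant $C_1$, \emph{discard} the price $f$.

Let $C_0=4001^2$ and $\eta=1/\Pi$. For every dyadic $f$ with $1/(4800C_0c^2n)\le f\le U/(s+1)$, let $\widehat\Lambda(f)$ be $4U$ minus the average of $\Theta(\eta^{-2}\log N)$ trials. \textsc{Estimate} returns
\[
V=2400C_0c^2\Big(5\eta U+\max\big(\{0\}\cup\{\widehat\Lambda(f):f\text{ not discarded}\}\big)\Big).
\]

\begin{lemma}\label{lem:time2}
\textsc{Estimate} takes near-linear time plus $\polylog N$ calls on $k$ points. With high probability, every call has $O(k/(s+1)+\log N)$ marked points.
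\end{lemma}
\begin{proof}
One value $\rho_x$ or $h_a$, one nearest center, or one test of isolation takes $\Ot(nd)$ time by scanning and sorting. A trial needs $O(\log^2N)$ of these, and there are $\polylog N$ trials. Centers are sampled with probability $f/U\le1/(s+1)$, so a Chernoff bound gives the last claim.
\end{proof}

\section{Conclusion}\label{sec:concl}

At near-linear time and constant approximation, weighted $k$-means is equivalent to \textsc{Assign} together with \textsc{Pairs}, and its optimal cost is equivalent to \textsc{Dist}. So a lower bound that rules out near-linear time for every constant factor must hold for one of these simple problems. For the cost, $n^\epsilon$ extra centers remove the obstacle unconditionally.

Whether the three problems have near-linear constant-factor algorithms remains open. We also do not know whether \textsc{Dist} reduces to the closest pair problem without marks, or whether Theorem~\ref{thm:cluster} has a converse without weights.

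\appendix
\section*{Appendix}

\paragraph{Roadmap}
Appendix~\ref{app:cluster} analyzes \textsc{Cluster}, Appendix~\ref{app:cost} analyzes \textsc{Estimate}, and Appendix~\ref{app:conv} proves the converses.

\section{Correctness of \textsc{Cluster}}\label{app:cluster}

Write $\OPT=\OPT_k$. We first treat one price, and then combine two prices.

\subsection{One Price}

\begin{lemma}\label{lem:price}
Assume the event of Lemma~\ref{lem:scores}. There is $\gamma=O(c^2\beta)$ such that, for each $\lambda$, with high probability $\Psi_\lambda(\sigma_\lambda)\le\gamma\OPT$.
\end{lemma}
\begin{proof}
Suppose $Y(F_1)$ omits $j$ heads and contains $e$ non-heads, so that $|Y(F_1)|=k-j+e$. The first candidate costs at most $\beta(20\OPT+\kappa F_1j)\le20\beta\OPT+\lambda j$. If $j\ge2e$, its value of $\Psi_\lambda$ is at most $20\beta\OPT+\lambda j-9\lambda j$, and we are done.

So assume $j<2e\le2\kappa\OPT/F_1$. The set $Y\supseteq Y(F_1)$ omits at most $j$ heads, and $F_2\ge\lambda/(4\beta\kappa^3)$. Lemma~\ref{lem:scores} gives
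\[
\cost(\tau)\le\beta(20\OPT+\kappa F_2j)\le22\beta\OPT,\qquad |Y|-k\le\frac{\kappa\OPT}{F_2}\le\frac{K\OPT}{\lambda}.
\]
We claim that the weighted set $(Y,w')$ has a solution $\sigma^*$ along the edges of $G$ with
\begin{equation}\label{eq:ref}
\cost(\sigma^*)+\lambda(|\sigma^*|-k)\le O(c^2\beta)\OPT .
\end{equation}
Given this, Lemma~\ref{lem:jv} yields $\cost(\sigma')+9\lambda(|\sigma'|-k)\le O(c^2\beta)\OPT$. The lemma then follows from $\cost(\sigma'\circ\tau)\le2\cost(\tau)+2\cost(\sigma')$.

To prove \eqref{eq:ref}, let $M$ be the set of points with at least one nonempty list. By the definition of $A_r$, sending a point along any of its edges costs at most $\lambda/2$.

\emph{Case 1: $|M|\ge6K\OPT/\lambda$.} Choose one list member for each point of $M$. By Lemma~\ref{lem:third}, we can send at least $|M|/3$ points to their chosen members and keep all other points of $Y$ as centers. Each point sent saves at least $\lambda/2$. The left side of \eqref{eq:ref} is at most $K\OPT-\lambda|M|/6\le0$.

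\emph{Case 2: $|M|<6K\OPT/\lambda$.} The optimal centers of $P$ cost at most $2\OPT+2\cost(\tau)$ on $(Y,w')$. Moving each to its nearest point of $Y$ loses a factor of at most $4$. This gives a set $S\subseteq Y$ of at most $k$ centers, with cost $\Phi\le184\beta\OPT$ on $(Y,w')$.

For $y\notin S$, let $\pi(y)$ be its nearest point of $S$, let $d_y=|y\,\pi(y)|$, and let $r(y)$ be the dyadic number in $[d_y,2d_y)$. Call $y$ \emph{expensive} if $8c^2w'_yd_y^2>\lambda$. Every other $y\notin S$ lies in $A_{r(y)}$. All of this is fixed before \textsc{Lists} runs. So for each $r$ we may apply Lemma~\ref{lem:lists} to the inexpensive points with $r(y)=r$. Open the following centers.
\begin{itemize}
\item The set $S$.
\item The expensive points. There are at most $8c^2\Phi/\lambda$ of them.
\item The missed points. Over all radii there are $O(|M|\log N/L)$ of them.
\item A set that meets every list of length $L$ contained in $M$. There are $O(n\log N)$ such lists, so sampling $M$ at rate $O(\log N/L)$ shows that $O(|M|\log N/L)$ points suffice.
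\end{itemize}
The last two groups have $O(\OPT/\lambda)$ points, by the choice of $L$. Every point outside $M$ is open, because it is in $S$, expensive or missed. Hence every list of length $L$ contains an open point.

A point $y$ that is not open was not missed. So its list at radius $r(y)$ contains $\pi(y)$ or has length $L$. Either way, it has an edge of length at most $2cd_y$ to an open point. The left side of \eqref{eq:ref} is therefore at most $4c^2\Phi+8c^2\Phi+O(\OPT)$.
\end{proof}

\subsection{Reaching $k$ Centers}

\begin{lemma}\label{lem:correct1}
With high probability, \textsc{Cluster} returns a solution with at most $k$ centers and cost $O(c^2\beta)\OPT$.
\end{lemma}
\begin{proof}
With constant probability, a run satisfies Lemma~\ref{lem:price} at all its prices. Consider such a run. Once $\lambda>\gamma\OPT$ we have $|\sigma_\lambda|\le k$, so it stops within $O(\log N)$ doublings. If it stops at the first price, the cost is at most $\gamma\OPT+18\le(\gamma+36)\OPT$.

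Otherwise $\sigma_\lambda$ has $k_1\le k$ centers and cost $\Phi_1$, while $\sigma_{\lambda/2}$ has $k_2>k$ centers and cost $\Phi_2$. Then
\[
\Phi_2+9\lambda(k_2-k)\le\gamma\OPT,\qquad \Phi_1\le\gamma\OPT+18\lambda(k-k_1).
\]
The coefficient $a$ of Lemma~\ref{lem:round} satisfies $a(k-k_1)\le k_2-k$. So $a\Phi_1\le3\gamma\OPT$, and the result costs at most $27\gamma\OPT$.
\end{proof}

\section{Correctness of \textsc{Estimate}}\label{app:cost}

We relate $\Lambda$ to the optimum, show that trials are unbiased and have bounded terms, and then find a useful price that is not discarded.

\subsection{The Sum of the Radii}

Define
\[
g_k(f)=\min_{1\le j\le n}\big(\OPT_j/C_0+(j-k)f\big).
\]

\begin{lemma}\label{lem:radii}
For every $f>0$, $g_k(f)\le\Lambda(f)\le2\OPT_k$.
\end{lemma}
\begin{proof}
By \eqref{eq:rho}, every nonempty $Q\subseteq P$ satisfies
\begin{equation}\label{eq:avg}
w(Q)\rho_x\le f+\sum_{y\in Q}w_y|xy|^2 .
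\end{equation}
Lemma~\ref{lem:mean} then gives $\sum_{x\in Q}w_x\rho_x\le f+2\cost(Q)$. Summing over an optimal partition proves the upper bound.

For the lower bound, scan the points by increasing $\rho$. Make $x$ an \emph{anchor} if no earlier anchor lies within $4000\sqrt{\rho_x}$. The balls $T_z=B(z,2\sqrt{\rho_z})$ around the anchors $z$ are disjoint. We will find $v_z\in B(z,\sqrt{\rho_z}/2)$ with
\begin{equation}\label{eq:surplus}
R:=\sum_{x\in T_z}w_x\rho_x-f\ \ge\ \cost(T_z,\{v_z\})/160 .
\end{equation}
A point $x$ outside these balls is within $4000\sqrt{\rho_x}$ of an anchor $z$ with $\rho_z\le\rho_x$, so $|xv_z|^2\le C_0\rho_x$. If there are $j$ anchors, summing gives $\sum_xw_x\rho_x-jf\ge\OPT_j/C_0$. This is the lower bound.

To prove \eqref{eq:surplus}, write $T=T_z$ and rescale so that $\rho_z=1$. If $x\in T$ has $\rho_x<1$, then an anchor scanned before $z$ lies within $4000\sqrt{\rho_x}$ of $x$. So $4000<2+4000\sqrt{\rho_x}$. Hence $\rho_x\ge0.999$ throughout $T$.

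If $|vz|\le1/2$ and $\rho_v\le1$, then only points of $T$ contribute to the equation \eqref{eq:rho} for $v$. Therefore
\begin{equation}\label{eq:R}
R=\sum_{x\in T}w_x\big(\rho_x-\rho_v+\min(\rho_v,|xv|^2)\big).
\end{equation}

Suppose at least half the weight of $T$ lies outside $B(z,1/4)$. Take $v_z=z$. Then \eqref{eq:R} gives $R\ge(1/32-0.001)w(T)\ge w(T)/40$, while $\cost(T,\{z\})\le4w(T)$.

Otherwise let $v=v_z$ minimize $\rho$ on $B(z,1/2)$, and let $h=w(T\setminus B(z,1/2))$. Both $B(z,1/4)$ and $T\setminus B(z,1/2)$ have weight at least $h$. One of them lies entirely at distance at least $1/8$ from $v$, so $h\le64\cost(T,\{v\})$. On $T$ we have $|xv|\le5/2$, so $\min(\rho_v,|xv|^2)\ge|xv|^2/7$. Now \eqref{eq:R} gives
\[
R\ge\cost(T,\{v\})/7-0.001h\ge(1/7-0.064)\cost(T,\{v\}),
\]
which implies \eqref{eq:surplus}.
\end{proof}

\begin{lemma}\label{lem:fstar}
If $k+s<n$, then some $f^*\in[1/(16C_0n),\,U/(s+1)]$ has $g_k(f^*)\ge\OPT_{k+s}/(8C_0)$.
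\end{lemma}
\begin{proof}
The function $g_{k+s}$ is concave and piecewise linear with integer slopes. It vanishes at $0$, its first slope is positive, and its last slope is not. Let $f^*>0$ be its smallest maximizer.

At $f^*$ the minimum is attained by indices $j_1\le k+s<j_2$. Average these two terms with the weights $a$ and $1-a$ that satisfy $aj_1+(1-a)j_2=k+s$. Lemma~\ref{lem:round} gives
\[
g_k(f^*)\ge g_{k+s}(f^*)=\frac{a\OPT_{j_1}+(1-a)\OPT_{j_2}}{C_0}\ge\frac{\OPT_{k+s}}{8C_0}.
\]
On $[0,f^*]$ the slope of $g_k$ lies between $s+1$ and $n$. Also $1/(16C_0)\le g_k(f^*)\le\OPT_k\le U$. This gives the range for $f^*$.
\end{proof}

\subsection{One Trial}

\begin{lemma}\label{lem:trial}
A trial that is run to the end is a sum of independent terms in $[0,8U]$. Its mean is $\sum_xw_x\delta_x$.
\end{lemma}
\begin{proof}
Let $x\in P_a$. The value $u_x$ is at least the weighted average of $|xy|^2$ over $y\in P_a$, so \eqref{eq:avg} gives $\delta_x\ge0$. We show that
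\begin{equation}\label{eq:env}
m_a\delta''_x\le f\cdot\min(1,w(E_a)/m_a).
\end{equation}
If $u_x\ge f/m_a$, then $\delta_x\le2u_x$ and $\delta''_x=0$. Otherwise $\rho_x\le2f/m_a$ and $|xa|^2\le f/(2m_a)$, so $B(x,\sqrt{\rho_x})\subseteq B(a,r_a)$. Then \eqref{eq:rho} gives $\rho_x\ge f/(m_a+w(E_a))$, and \eqref{eq:env} follows.

The term of step 1 is at most $8U$, and its mean is $\sum_xw_x\delta'_x$.

For step 2, let $a$ be isolated and $y\in E_a$. Every other center is further than $r_a$ from $y$. So $a$ is the unique nearest center of $y$. Since $y$ is assigned to another center, $u_y\ge2r_a^2$. Hence $h_a\ge18fw(E_a)/m_a$, and by \eqref{eq:env} the term is at most $U$.

The center $a$ is used in step 2 with probability $h_a/(4U)$. If $h_a=0$, then $\delta''$ vanishes on $P_a$. So the mean of this term is the sum of $w_x\delta''_x$ over the parts with isolated centers.

Step 3 has one independent term for each remaining center $a$. It is at most $U$ by \eqref{eq:env}, and its mean is $\sum_{x\in P_a}w_x\delta''_x$.
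\end{proof}

\subsection{A Useful Price Survives}

\begin{lemma}\label{lem:correct2}
With high probability, $\OPT_{k+s}\le V\le O(c^2)\OPT_k$.
\end{lemma}
\begin{proof}
Assume $U\le\Pi\OPT_k$, so that $\eta U\le\OPT_k$. Define $\widehat\Lambda(f)$ at every price as if all trials ran to the end. By Lemma~\ref{lem:trial}, equation \eqref{eq:cv} and a Chernoff bound, with high probability every price satisfies
\[
|\widehat\Lambda(f)-\Lambda(f)|\le\eta\Big(U+\sum_xw_x\delta_x\Big)=\eta(5U-\Lambda(f)).
\]
Lemma~\ref{lem:radii} then gives $\widehat\Lambda(f)\le7\OPT_k$, which proves the upper bound.

For the lower bound we may assume $k+s<n$. Take $f^*$ from Lemma~\ref{lem:fstar}, and let $f$ be the dyadic number in $(f^*/(300c^2),\,f^*/(150c^2)]$. The algorithm tries this price. Since $g_k$ is concave and $g_k(0)=0$,
\[
\Lambda(f)\ge g_k(f)\ge\frac{\OPT_{k+s}}{2400C_0c^2}.
\]
Also $\widehat\Lambda(f)\ge\Lambda(f)-5\eta U$. It remains to show that $f$ is not discarded.

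Call a center $a$ \emph{loose} if $m_a\nu_C(a)^2\le72c^2f$. Suppose at least $3U/f$ centers are loose. By Lemma~\ref{lem:third}, we can close $j\ge U/f$ of them and move each closed part to its nearest other center, which stays open. A moved part costs at most $2U_a+144c^2f$. Hence
\[
\OPT_{k-j}\le2U+144c^2fj\le146c^2fj<jf^* .
\]
This gives $g_k(f^*)<0$, a contradiction.

So a trial samples fewer than $3$ loose centers in expectation, and $O(\log N)$ with high probability. A group is split only if it contains a center with $\nu_C(a)^2\le36c^2f/2^i$, and such a center is loose. The recursion has depth $O(\log n)$ and starts from $O(\log N)$ groups. So the trial makes $O(\log^2N)$ calls.
\end{proof}

\section{Converse Reductions}\label{app:conv}

In this appendix some points are \emph{heavy} and have weight $H$. The others are \emph{light}. We take $H=N^{O(1)}$ larger than the total light weight, and larger than twice any cost bound used below. A part with two heavy points costs at least $H/2$, so it cannot occur in a partition within such a bound.

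The \emph{leader} of a part is its heavy point if it has one. Otherwise it is a point of the part closest to the mean.

\begin{lemma}\label{lem:leader}
A part $Q$ with at most one heavy point and with leader $b$ has $\cost(Q,\{b\})\le2\cost(Q)$.
\end{lemma}
\begin{proof}
If there is no heavy point, then $w(Q)|b\,\mu(Q)|^2\le\cost(Q)$. If $b$ is heavy, the Cauchy--Schwarz inequality gives
\[
w(Q)|b\,\mu(Q)|^2\le\frac{w(Q)-H}{w(Q)}\cost(Q,\{b\})\le\tfrac12\cost(Q,\{b\}).
\]
In both cases Lemma~\ref{lem:mean} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:conv1}
An $\alpha$-approximation for weighted $k$-means that returns a partition solves $2\alpha$-\textsc{Assign} with one call, and $2\sqrt\alpha$-\textsc{Pairs} with $O(\log n)$ calls.
\end{lemma}
\begin{proof}
For \textsc{Assign}, make $C$ heavy and take $k=|C|$. The returned partition costs at most $\alpha\cost(P,C)$, so each part has exactly one heavy point. Assign every point to its leader and apply Lemma~\ref{lem:leader}.

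For \textsc{Pairs}, let $r$ be the $t$-th smallest value of $\nu_P$ on $A$. The algorithm need not know $r$. Suppose $t'\ge1$ points remain to be reported. Give the unreported points of $A$ weight $1$, and make all other points heavy. At least $t'$ light points have a neighbor within $r$.

Two-color a spanning forest of the graph that joins points within distance $r$. One color contains $j=\lceil t'/2\rceil$ of these light points, and each of them has a neighbor of the other color within $r$. Hence $\OPT_{n-j}\le jr^2$.

Call the algorithm with $k=n-j$. Its partition has at least $j$ non-leaders, all of them light. By Lemma~\ref{lem:leader}, their squared distances to their leaders sum to at most $2\alpha jr^2$. So the $\lceil j/2\rceil$ closest are within $2\sqrt\alpha\,r$ of their leaders. Report these pairs. This reduces $t'$ by at least a quarter, so $O(\log n)$ rounds suffice.
\end{proof}

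\begin{lemma}\label{lem:conv2}
One $(\alpha,s)$-estimate on $(2s+1)n$ weighted points solves $2\sqrt\alpha$-\textsc{Dist}.
\end{lemma}
\begin{proof}
Let $\nu=\min_{x\in A}\nu_P(x)$. Give the marked points weight $1$ and make the others heavy. Take $2s+1$ translates of this set, further apart than its diameter, and let $k=(2s+1)(n-1)$.

Merging one pair in each translate shows that $\OPT_k\le(2s+1)\nu^2$. An optimal partition into at most $k+s$ parts has at least $s+1$ non-leaders. Each is marked, and so lies at distance at least $\nu$ from its leader. Lemma~\ref{lem:leader} gives $\OPT_{k+s}\ge(s+1)\nu^2/2$. Hence the estimate $V$ satisfies $\nu\le\sqrt{2V/(s+1)}\le2\sqrt\alpha\,\nu$.
\end{proof}

\end{document}
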